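# A Counting Proof of the Conditions for Diploid Genome Assembly, with a Correction to the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahajan, Jain and Kashyap gave conditions for assembling a diploid genome up to switch errors. Their model has two circular haplotypes that differ by substitutions, and error-free reads of one length. We give short proofs of their sufficient conditions and of the need to bridge double repeats, with one correction. Their sufficiency statement is false for the greedy algorithm as printed, as four reads show. It holds under the same conditions once a string may close on itself, and the proof rests on one count of substrings. Necessity is meant in their sense: some input violating the condition defeats the algorithm. Here one test instance replaces the case analyses for the greedy, de Bruijn graph and overlap graph algorithms.

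## I. Introduction

A genome assembler must recover an unknown sequence from substrings of it, called reads. Repeats are the main obstacle, and it is natural to ask how long and how numerous the reads must be to overcome them. Motahari, Bresler and Tse [2] studied this for random genomes. Bresler, Bresler and Tse [3] treated arbitrary haploid genomes. They showed, among other things, that greedy merging succeeds when every repeat is bridged.

A diploid genome has two almost identical haplotypes, and a read does not say which one it came from. Mahajan, Jain and Kashyap [1] analyzed this case, allowing the output to switch between haplotypes. Their main result has two halves:

- The greedy and de Bruijn graph algorithms succeed under explicit conditions on coverage and double repeats.
- These two algorithms, and the overlap graph algorithm, can fail when a double repeat is not bridged.

Their argument for the greedy algorithm follows the end reads of the output through five claims. Their arguments for failure go through up to nine arrangements of a repeat, separately for each algorithm. We know of no other proof.

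In this paper we reprove both halves. One statement cannot be kept as printed, because the greedy algorithm of [1] can finish both haplotypes and then glue them along an accidental overlap (Claim 3). We therefore let a string close on itself, as in the MGREEDY algorithm of Blum *et al.* [4]. We prove sufficiency for this algorithm under the conditions of [1], and also for every run of the printed algorithm that never extends a string in preference to a longer self-overlap. The other two algorithms need no change.

The idea is that greedy merging never keeps more copies of a long substring than the genome has. At a well-bridged place the bridging reads already supply all those copies, so no unfinished string can end there. For necessity we cross over between the two copies of a repeat. This works in any arrangement, provided the heterozygous loci are sparse and the repeat has homozygous flanks and no third copy. The two graph algorithms have the same excepted arrangement as in [1], and for the printed greedy algorithm we use three separated repeats.

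Several ingredients are borrowed. Examining the first false merge is the standard haploid argument [2], [3]. Identity (1) below is the balance condition of the hierarchical graph, whose relation to greedy cycle covers is discussed in [5, Sec. 7.2]. Its form in terms of occurrence counts, and the downward induction that bounds them, appear for superstrings in [6, Sec. 2]. Reconnecting walks at a repeat goes back to Ukkonen [7] and Pevzner [8]. Our contribution is to attach positions to the counts and to show that well-bridging makes the bound tight. No result of these papers is used without proof.

## II. Preliminaries

### A. Notations and Definitions

The haplotypes $\mathcal H_0,\mathcal H_1$ are circular strings of length $m$. They differ at $n$ positions, the heterozygous *loci*. The two letters at a locus are its *alleles*. The input $\mathcal R$ is a set of distinct words of length $L\le m$, each a substring of a haplotype.

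We unroll the haplotypes into periodic sequences indexed by $\mathbb Z$, and take all intervals on this line. An interval $J$ is *covered on* $\mathcal H_h$ if $\mathcal H_h[I]\in\mathcal R$ for some interval $I\supseteq J$. We write $\operatorname{ov}(x,y)$ for the length of the longest proper suffix of $x$ that is a proper prefix of $y$.

A *segment* is a word together with a starting position modulo $m$. A haplotype *carries* the segment if it has that word at that position. Let $\mu(u)\in\{0,1,2\}$ be the number of haplotypes carrying $u$. Writing $ua$ and $au$ for the extensions of $u$ by a letter $a$, we have

$$\mu(u)=\sum_a\mu(ua)=\sum_a\mu(au).$$

A segment containing no locus is *homozygous*. Between any two adjacent positions there is an *empty segment*, carried by both haplotypes.

A *double repeat* consists of two copies of a nonempty word at different positions modulo $m$, each on a specified haplotype, such that the match extends neither left nor right. It is *intra* if the haplotypes are the same and *inter* otherwise. A match that never ends counts as a double repeat of infinite length. This convention is implicit in [1], since the genomes $(u,v)$ and $(uu,vv)$ have the same reads.

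A copy is *bridged* if the interval formed by it and its two neighbouring positions is covered on its haplotype. A segment $u$ of the genome is *well-bridged* if there is an interval $J$, called a *witness*, such that

- $J$ contains $u$, its two neighbouring positions, and a locus; and
- $J$ is covered on every haplotype that carries $u$.

A double repeat is bridged, or well-bridged, if one of its copies is. This combines the two clauses of the definition in [1]. A copy containing a locus must be bridged. A homozygous copy must be bridged by two reads that cover a common locus on opposite haplotypes. We read "common" on the unrolled line, which is automatic when $2L\le m$.

### B. Problem Statement

An output $(\mathcal G_0,\mathcal G_1)$ is *correct* if both strings have length $m$ and, after suitable rotations, $\{\mathcal G_0[j],\mathcal G_1[j]\}=\{\mathcal H_0[j],\mathcal H_1[j]\}$ for all $j$. This is reconstruction up to switch errors.

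Conditions are *sufficient* for an algorithm if they make every run correct, however ties are broken. As in [1], a condition is *necessary* if the algorithm can fail on some input that violates it. Both sufficiency proofs end with the following observation.

**Claim 1.** *Let $n\ge1$. Suppose the letters of some circular strings are assigned positions that increase by one modulo $m$ along each string. Suppose every letter agrees with a haplotype at its position, and each allele appears exactly once. Then either there are two strings, and they form a correct output, or there is one, and its two halves from any starting point form a correct output.*

*Proof.* Each length is a multiple of $m$. A locus is passed twice in all, so the total length is $2m$. Each of the two strings, or halves, therefore visits every position once, and at a locus they have different alleles. ∎

## III. Information-Theoretic Conditions and Test Instances

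The following conditions are required in [1] of every algorithm.

- **I1)** Each triple or interleaved repeat within a haplotype has a bridged copy.
- **I2)** Of two separated inter-double repeats with the same offset, one is bridged.
- **I3)** Every two adjacent positions are covered on both haplotypes.

Our proofs do not use them, and we only check them in examples. Conditions I1 and I2 hold whenever all double repeats are bridged.

The examples use two genomes, with positions numbered from 0.

| Genome | $\mathcal H_0$ | $\mathcal H_1$ | $m$ | Loci |
|---|---|---|---|---|
| A | `CCAGATACTG` | `CCAGGTACTT` | 10 | 4, 9 |
| B | `TAAGTCGGAACA` | `TAAGTTGGAACC` | 12 | 5, 11 |

In A, no word of length 2 occurs at two positions. In B, only `AA` does, at positions 1 and 8.

Consider a double repeat whose copies, with their flanking letters, read $awb$ and $a'wb'$, where $|w|=\ell$. Call it *plain* if

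- $n\ge2$ and consecutive loci are at distance at least $\ell+2$;
- the four flanking positions are not loci; and
- $w$ occurs at no third position.

The copies may overlap or not, contain loci or not, and lie on either haplotype. The repeat is *exceptional* if it is intra and its copies share a locus.

The *test instance* of a plain repeat has as reads all substrings of length $L=\ell+1$. Coverage is then perfect, but the repeat is unbridged. We view these reads as the edges of the de Bruijn graph on $\ell$-mers, in which each haplotype is a closed walk of length $m$.

For example, `AA` in genome B is plain and not exceptional. Its test instance satisfies I1–I3 and bridges every triple repeat, since every single letter is bridged and `AA` is the only longer repeated word.

**Claim 2.** *In the test instance of a plain repeat:*

*(a) No correct output contains $awb'$.*

*(b) The graph has a cycle of length less than $m$.*

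*(c) Unless the repeat is exceptional, some closed walk $W$ of length $2m$ uses every edge and takes $wb'$ immediately after $aw$.*

*Proof.* (a) A window of $\ell+2$ letters in a correct output contains at most one locus, so it occurs in a haplotype. There $w$ occurs only inside $awb$ and $a'wb'$, and $a\ne a'$, $b\ne b'$.

(b) The $\ell$-mer just after a locus is homozygous, so it lies on both haplotype walks. Take an arc of the circle that leads from the start of one copy to the start of the other and passes the start of this $\ell$-mer. Follow the arc, changing haplotype at that vertex if necessary. This is a closed walk from $w$ to $w$ of length less than $m$, and it contains a cycle.

(c) Cut the walks at the two visits to $w$ and reconnect them crosswise. For an inter repeat this fuses the two walks into the required one. A homozygous copy can be taken on either haplotype, so that case is covered too.

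Otherwise the copies lie on one haplotype and contain different loci. That haplotype's walk splits into two closed walks. Each begins at a copy and passes through the homozygous $\ell$-mer just after the locus in that copy. At this vertex, which is not $w$, splice it into the walk of the other haplotype. ∎

## IV. Necessary and Sufficient Conditions for the Algorithms

### A. Greedy algorithm

#### 1) Algorithm

The algorithm of [1], which we call GREEDY, starts from $\mathcal R$. While two distinct strings overlap, it merges a pair $X\neq Y$ with the largest $\operatorname{ov}(X,Y)$. It then removes from each remaining string $X$ the suffix of length $\operatorname{ov}(X,X)$. If two strings remain, they are the output. If one remains, its halves are the output. More than two is a failure.

CYCLIC-GREEDY differs only in allowing $X=Y$. When that pair is chosen, $X$ is *closed* and takes no further part in the loop.

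In both algorithms, each step *links* the last read of $X$ to the first read of $Y$ by an overlap shorter than $L$. To see this inductively, suppose an eligible pair had $\operatorname{ov}(X,Y)\ge L$. The first read $y$ of $Y$ would occur in $X$ at a positive offset. Since reads are distinct, it would start strictly between the starts of two linked reads $r,r'$. Then $r$ overlaps $y$ by more than it overlaps $r'$, so the link from $r$ to $r'$ was not a greedy choice.

#### 2) Conditions for correct reconstruction

For consecutive loci $p<q$, let $x_1,x_2$ be the reads covering $p$ on $\mathcal H_0,\mathcal H_1$ that end furthest right. Let $x_3,x_4$ be the reads covering $q$ on $\mathcal H_0,\mathcal H_1$ that start furthest left. The conditions of [1] are:

- **G1)** I1–I3 hold.
- **G2)** $n\ge2$.
- **G3a)** For all consecutive loci, these four reads exist and each of $x_1,x_2$ overlaps each of $x_3,x_4$.
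- **G3b)** Every double repeat is well-bridged.

In G3a we accept either meaning of "overlaps": the two intervals intersect, or $\operatorname{ov}>0$.

**Theorem 1.** *(a) If $n\ge1$ and G3a and G3b hold, every run of CYCLIC-GREEDY is correct. In particular, G1–G3 are sufficient for it.*

*(b) Under the same hypotheses, a run of GREEDY is correct provided it never merges a string by an overlap shorter than that string's self-overlap.*

*(c) Each of G1, G2, G3a and G3b is necessary for both algorithms.*

The proviso in (b) is absent from [1], but it cannot be dropped.

**Claim 3.** *There is an input satisfying G1–G3 on which every run of GREEDY fails.*

*Proof.* Take genome A with $L=8$, and the reads starting at 1 and 5 on $\mathcal H_0$ and at 6 and 0 on $\mathcal H_1$:

`CAGATACT`, `TACTGCCA`, `ACTTCCAG`, `CCAGGTAC`.

The intervals $[1,7]$ and $[6,12]$ are covered on both haplotypes, and every single letter has one of them as a witness. All double repeats have length 1, so G3b and G1 hold. G2 holds, and G3a holds in both meanings.

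The two largest overlaps have length 4. Merging them gives `CAGATACTGCCA` and `ACTTCCAGGTAC`. These strings overlap by one letter in either order, so GREEDY merges them. Either result has length 23 and self-overlap 1. The output strings have length 11, whereas $m=10$. ∎

#### 3) Proof of the necessity of the conditions

**Claim 4.** *Theorem 1(c) holds.*

*Proof.* In each case both algorithms have a run that outputs fewer than $2m$ letters.

*G1.* Take a single read from genome A.

*G2.* Take both haplotypes equal to `ACGT`, with all reads of length 2. The other conditions hold, but the output has four letters. For an example with $n=1$, change $\mathcal H_1[9]$ to `G` in genome A and take all reads of length 3. They can be merged into strings of lengths 12 and 5.

*G3a.* Take genome A with all reads of length 4 except those starting at 3, 4 and 6 on $\mathcal H_1$. Only the letters at positions 5, 6 and 7 are not well-bridged. They are distinct, so G3b holds, as do G1 and G2. But $x_2=$ `AGGT` does not overlap $x_4=$ `CTTC`. Links of length 3 can produce `CTTCCAGATACTGCCA` and `CAGGT`, which then merge into 19 letters.

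*G3b.* Take genome B with $L=9$, and the reads starting at 0 and 6 on $\mathcal H_0$ and at 2 and 8 on $\mathcal H_1$. Consecutive reads of a haplotype share three positions, so every double repeat is bridged. G1, G2 and G3a hold, but `AA` is not well-bridged. The two links of length 5 give `AGTTGGAACATAA` and `AACCTAAGTCGGA`, each with self-overlap 1. These merge along `AA`, and trimming leaves 23 letters. ∎

The next claim shows that the arrangement of the repeat plays no role.

**Claim 5.** *CYCLIC-GREEDY can fail on the test instance of every plain repeat. GREEDY can fail on it if there are three plain repeats of length $\ell$ whose words $awb'v$ together contain no read twice. Here $v$ denotes the $\ell$ letters that follow $a'wb'$ on its haplotype.*

*Proof.* Links of length $L-1$ are always greedy choices. So CYCLIC-GREEDY may first link and close the cycle of Claim 2(b), which is too short for a correct output.

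GREEDY may first build the three words $awb'v$. They survive in the trimmed strings, read circularly. By Claim 2(a), the output can be correct only if there is one string and each of the three words $awb'$ straddles one of the two cuts that halve it. Two of them then straddle the same cut. The one that starts later lies inside the word $awb'v$ of the other, contrary to the hypothesis. ∎

#### 4) Proof of the sufficiency of the conditions

Assume $n\ge1$, G3a and G3b. Claims 6 and 7 restate these hypotheses in terms of segments. Claim 8 is the only analysis of the algorithm that we need.

**Claim 6.** *If two segments $u,u'$ of the genome have the same nonempty word and different positions, one of them is well-bridged.*

*Proof.* Suppose neither is. We choose a haplotype carrying each, so that the maximal extension $(r,r')$ of the match violates G3b.

If $u$ contains a locus, its haplotype is forced. Then $r$ is not well-bridged, because a witness for $r$ would be a witness for $u$.

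Otherwise $u$ lies between consecutive loci $p<q$. As $u$ has no witness, there is a haplotype $h_p$ on which no read both bridges $u$ and covers $p$. Define $h_q$ likewise. Choose $h_p$ if the match extends left to position $p+1$, and $h_q$ if it does not. In the first case $r$ is unbridged. In the second, either $r$ contains $q$ and is unbridged, or $r$ is homozygous and a witness for it would serve for $u$. So $r$ is never well-bridged.

Apply the same rule to $u'$. The two choices are not circular. Make a forced choice first if there is one. Otherwise begin with the segment nearer to the locus on its left, whose rule compares only homozygous letters. ∎

A well-bridged segment has length at most $L-2$. Hence each read has a unique position, and from now on we regard reads as segments.

**Claim 7.** *Every empty segment is well-bridged.*

*Proof.* Fix consecutive loci $p<q$. Let $x$ be whichever of $x_1,x_2$ ends first, at $e$. Let $y$ be whichever of $x_3,x_4$ starts last, at $s$. The intervals $[p,e]$ and $[s,q]$ are covered on both haplotypes. If $s\le e$, every empty segment between $p$ and $q$ has one of them as a witness.

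Suppose $e<s$. By G3a, some nonempty word is a proper suffix of $x$ and a proper prefix of $y$. Its two positions differ modulo $m$, since otherwise a translate of $y$ would cover $p$ on the haplotype of $x$ and end after $e$. By Claim 6 and symmetry, we may assume that the suffix of $x$ has a witness $J$, which contains $e$ and $e+1$.

The choice of $x$ forces $p\notin J$. Thus the suffix is homozygous and $q\in J$. Then $[e,q]$ is covered on both haplotypes, contradicting $s>e$. ∎

Call a link *true* if the suffix and prefix that it identifies are the same segment.

**Claim 8.** *Suppose all links made so far by CYCLIC-GREEDY are true. Let $t$ be the largest overlap still available, or 0 if there is none. If a read has no successor, its suffix of length $t$ is not well-bridged. If it has no predecessor, its prefix of length $t$ is not well-bridged.*

*Proof.* For a nonempty segment $u$, put

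$$c(u)=\#\{\text{reads containing }u\}-\#\{\text{links whose overlap contains }u\}.$$

Let $E(u)$ count the reads that end with $u$ and have no outgoing link of length at least $|u|$. Let $S(u)$ count the reads that start with $u$ and have no incoming link of length at least $|u|$. A read or overlap containing $u$ either ends with $u$ or contains exactly one $ua$, and similarly on the left. Therefore

$$c(u)=E(u)+\sum_a c(ua)=S(u)+\sum_a c(au).\tag{1}$$

*Upper bound.* We show by downward induction on $|u|$ that

$$c(u)\le\mu(u)\qquad\text{whenever }|u|>t.\tag{2}$$

This is clear for $|u|\ge L$, since reads are distinct. For $t<|u|<L$, suppose $E(u)$ counts a read $x$ and $S(u)$ counts a read $y$. While $x$ lacks a successor and $y$ lacks a predecessor, an overlap of at least $|u|$ is available. (This is where closing must be allowed.) So neither can have received a shorter link, and that overlap is still available, contradicting $|u|>t$. Thus $E(u)=0$ or $S(u)=0$, and (1) gives the induction step.

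*Lower bound.* By (1), $c(u)$ is nonnegative and is at least the sum of $c$ over the extensions of $u$ to any fixed interval. In particular $c(u)\ge1$ if $u$ lies in a read.

Let $w$ have a witness $J$. Any extension $v$ of $w$ to $J$ with $\mu(v)>0$ contains a locus and lies in a read, so $c(v)\ge1=\mu(v)$. Summing over the extensions of $awb$ to $J$ gives

$$c(awb)\ge\mu(awb)\qquad\text{for all letters }a,b.\tag{3}$$

Now suppose a read without a successor ends with $aw$, where $|w|=t$ and $w$ is well-bridged. By (1) and (3),

$$c(aw)\ge1+\sum_b\mu(awb)=1+\mu(aw),$$

contradicting (2). The argument for prefixes is symmetric. ∎

*Proof of Theorem 1(a).* A first false link would identify two different segments of length $t$ with the same word. Claim 6 says that one of them is well-bridged, and Claim 8 says that neither is. So all links are true.

When the loop ends, $t=0$. By Claims 7 and 8 every read has a successor, so every string is closed. The trimmed strings consist of the reads with their outgoing overlaps removed, so an allele $u$ appears in them $c(u)$ times. It lies in a read by G3a, so $c(u)\ge1$, and (2) gives $c(u)\le1$. Claim 1 applies. ∎

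*Proof of Theorem 1(b).* The overlaps chosen by GREEDY never increase. By the proviso, a string whose self-overlap exceeds the next chosen overlap is never merged again. Before each merge, close all such strings in decreasing order of self-overlap. After the last merge, close the remaining self-overlapping strings in the same way. This is a run of CYCLIC-GREEDY with the same output. ∎

### B. De Bruijn graph

#### 1) Algorithm

For $k<L$, the vertices of the de Bruijn graph are the $k$-mers of the reads, and its edges are their $(k+1)$-mers. Contracting every edge whose tail has out-degree 1 and whose head has in-degree 1 gives the condensed graph $G_c$. The algorithm spells an Eulerian circuit of $G_c$, beginning with the label of any vertex, and halves the resulting circular string. As in [1], the algorithm is analyzed for connected $G_c$.

#### 2) Sufficient conditions for correct reconstruction

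- **D1)** Every double repeat is shorter than $k$.
- **D2)** Every interval of length $k+1$ is covered on both haplotypes.

**Theorem 2.** *If $n\ge1$, $G_c$ is connected, and D1 and D2 hold, then $G_c$ is Eulerian and every Eulerian circuit gives a correct output.*

*Proof.* By D1, every vertex and edge has a unique position. By D2, the haplotypes are two closed walks that together use all edges. An edge used by both is the only edge at its position, so it is contracted. Hence the two walks together use each edge of $G_c$ exactly once, and $G_c$ is Eulerian.

Any Eulerian circuit visits each vertex of $G_c$ as often as the two walks do. After the contractions are undone, it therefore uses each original edge as often as they do. So it spells each allele once, and Claim 1 applies. ∎

#### 3) Necessary conditions for correct reconstruction

- **N1)** Every non-exceptional double repeat is shorter than $k$.
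- **N2)** Condition D2 holds.

**Theorem 3.** *N1 and N2 are necessary. Moreover, with $k=\ell$, the algorithm can fail on the test instance of every plain, non-exceptional repeat.*

*Proof.* Take $W$ from Claim 2(c). If it repeats an edge of $G_c$, then an Eulerian circuit, if one exists, spells fewer than $2m$ letters.

Otherwise $W$ is an Eulerian circuit. The edge $aw$ is not contracted, because $a'w$ also enters $w$. Start $W$ at the vertex of $G_c$ that this edge leaves. The label of that vertex has no locus after its first $k$ letters, because the graph branches just before each locus. Runs of homozygous positions have length at most $m-k-3$, so the label has at most $m-3$ letters. The next two letters complete $awb'$ within the first half, and the output is incorrect by Claim 2(a). Genome B is such an instance, so N1 is necessary.

For N2, take genome A with $k=2$ and all reads of length 3 except `GAT`. The vertex `GA` is entered by an uncontracted edge and has no outgoing edge, so there is no Eulerian circuit. ∎

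### C. Overlap graph

#### 1) Algorithm

The vertices are the reads, with an edge $x\to z$ when $\operatorname{ov}(x,z)>0$. This edge is deleted if a path $x\to y\to z$ spells the same string. The algorithm takes a closed walk through all vertices that spells a shortest circular string. It halves that string, starting from any read on the walk.

#### 2) Necessary condition on double repeats

Besides I1–I3 and the haploid condition on triple repeats, [1] requires the following.

- **U3)** Every non-exceptional double repeat is bridged.

**Theorem 4.** *U3 is necessary. Moreover, the algorithm can fail on the test instance of every plain, non-exceptional repeat.*

*Proof.* An edge of overlap $L-1$ spells $L+1$ letters, while a path of two edges spells at least $L+2$. Such an edge is therefore never deleted. So the walk $W$ of Claim 2(c) gives a closed walk through all reads that spells $2m$ letters.

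If a shorter walk exists, the output is too short. Otherwise the algorithm may choose $W$ and start at the read $aw$ that precedes $wb'$. Its output then begins with $awb'$ and is incorrect by Claim 2(a). Genome B is again an instance. ∎

## V. Conclusions and Future Work

For the greedy algorithm with closing, the conditions of [1] make the bounds (2) and (3) meet. This excludes both false links and loose ends. It also shows that G1 can be omitted from the sufficient conditions and that one heterozygous locus is enough. The need to bridge double repeats comes, for all three algorithms, from the test instance of Claim 2.

We have not revisited the information-theoretic lower bounds of [1], its probabilistic coverage estimates, or its finer bound on $k$ for exceptional repeats. Claim 3 leaves open which natural conditions on the reads make every run of the printed greedy algorithm correct. Identity (1) does not depend on the number of haplotypes, so it may also be useful for polyploid genomes.
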